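# Worst-case coverage of the ordinary bootstrap for a change-point in stochastic design regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resampling pairs is known to be inconsistent for the least squares estimator of the jump location in a two-level regression model with random design. We determine how much coverage this can cost at small nominal error levels. The errors are continuous, centered and independent of the design, with a finite third moment. The resample size $m$ satisfies $m/n\to c\in(0,\infty)$. We let $n\to\infty$ and then take the worst error distribution. A percentile confidence limit with nominal error $\gamma$ then misses the change-point with probability
$$2^{-(1+o(1))\ell(\gamma)/c},\qquad \ell(\gamma)=\frac{\log(1/\gamma)}{\log\log(1/\gamma)},\qquad \gamma\to0 .$$
Thus a distribution-free change of nominal level makes the ordinary bootstrap asymptotically valid, but no fixed power of the target level suffices. For the basic bootstrap interval, with a design density continuous at the jump, the worst-case error is at least $(1-o(1))c/\ell(\gamma)$. Both lower bounds come from centered lognormal errors.

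## 1 Introduction

The simplest regression model with a jump is
$$Y=\alpha_0\mathbf 1_{Z\le\zeta_0}+\beta_0\mathbf 1_{Z>\zeta_0}+\epsilon, \tag{1}$$
where $Z$ has a density, $\alpha_0\ne\beta_0$, and $\epsilon$ is centered and independent of $Z$. The least squares estimator of $\zeta_0$ converges at rate $n^{-1}$. Its limit law involves the whole error distribution, so resampling is a natural route to confidence intervals (CIs).

Seijo and Sen (2011) proved that a smoothed bootstrap and the $m$ out of $n$ bootstrap with $m=o(n)$ are consistent in (1). For the ordinary bootstrap of pairs, they showed that the localized criterion has no weak limit in probability. In their simulations its nominal 95% intervals covered about 80% of the time. Yu (2014) established the inconsistency of this bootstrap in threshold regression, and showed that it has no conditional weak limit.

Inconsistency does not settle the question of coverage. A bootstrap with a random limit can be valid (Cavaliere and Georgiev, 2020). An invalid interval can sometimes be repaired by changing its nominal level (Loh, 1987). Valid confidence sets for change-points can also be obtained by inverting resampling or permutation tests (Dümbgen, 1991; Hore and Ramdas, 2026), but those are different procedures. For the intervals produced by the ordinary bootstrap, we know of no earlier coverage bound that holds over all error laws, nor of a least favorable family.

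This paper supplies both, and so measures how far the negative conclusion of Seijo and Sen can be reversed. For the ordinary bootstrap, and a target error probability $p\to0$, the findings are as follows.

* The percentile interval can be repaired without smoothing or smaller resamples, and its length remains $O_{\mathbf P}(n^{-1})$. The nominal level that is necessary and sufficient for all error laws is $p^{(1+o(1))\log_2\log(1/p)}$.
* The basic interval is the equal-tailed interval built from the root $n(\hat\zeta_n-\zeta_0)$ that Seijo and Sen study. It needs a nominal level no larger than $p^{(1-o(1))/p}$, when the design density is continuous at $\zeta_0$.

Coverage is always meant in the limit $n\to\infty$ with the error law fixed. The main work is the upper bound. It requires large deviation estimates for a Poisson-weighted random walk, conditionally on its steps, with constants that do not depend on the step distribution.

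Section 2 defines the intervals and states the main theorem. Section 3 reduces the problem to a two-sided random walk. Section 4 constructs the least favorable errors, and Section 5 proves the matching upper bound. Section 6 discusses the scope of the results. The lemmas are proved in the Appendix.

## 2 The problem and the bootstrap intervals

We observe $n$ independent copies of $(Y,Z)$ from (1), with $\zeta_0\in(a,b)$. As in Seijo and Sen (2011), $Z$ has a bounded, positive density $f$ on $[a,b]$ that is bounded away from zero near $\zeta_0$. Both $\mathbf P(Z<a)$ and $\mathbf P(Z>b)$ are positive. The law $G$ of $\epsilon$ belongs to the class $\mathcal G$ of continuous laws with mean zero and finite third absolute moment. Put $\delta=\beta_0-\alpha_0$.

Let $(\hat\alpha_n,\hat\beta_n,\hat\zeta_n)$ be the least squares estimator over $\mathbb R^2\times[a,b]$ with the smallest third coordinate. Draw $m_n$ pairs with replacement from the data, where $m_n$ is nondecreasing and
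$$m_n/n\to c\in(0,\infty).$$
The ordinary bootstrap has $m_n=n$ and $c=1$. Let $(\alpha_n^*,\beta_n^*,\zeta_n^*)$ be the same estimator computed from the resample, and let $\zeta_n^{**}$ be the supremum of the minimizing values of $\zeta$. Throughout, $\mathbf P^*$ denotes probability over the resampling weights, conditionally on everything else.

The *percentile limits* with nominal one-sided error $\gamma$ are
$$L_n(\gamma)=\min\{t:\mathbf P^*(\zeta_n^*\le t)>\gamma\},\qquad H_n(\gamma)=\max\{t:\mathbf P^*(\zeta_n^{**}\ge t)>\gamma\}.$$
The two ends of the minimizing interval are used because the criterion is constant between neighboring design points. The reflection $Z\mapsto-Z$ preserves the form of the model and exchanges the two limits, so it is enough to study $L_n$.

Approximating the law of $n(\hat\zeta_n-\zeta_0)$ by that of $m_n(\zeta_n^*-\hat\zeta_n)$ gives the upper *basic limit*
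$$\tilde H_n(\gamma)=\hat\zeta_n+\frac{m_n}{n}\{\hat\zeta_n-L_n(\gamma)\}.$$
With the regression function and the design fixed, define
$$e(\gamma)=\sup_{G\in\mathcal G}\limsup_{n\to\infty}\mathbf P\{L_n(\gamma)>\zeta_0\},\qquad
\tilde e(\gamma)=\sup_{G\in\mathcal G}\limsup_{n\to\infty}\mathbf P\{\tilde H_n(\gamma)<\zeta_0\}.$$

**Theorem 2.1.** *Under these assumptions the following hold. The $o(1)$ terms refer to $\gamma\to0$ and have bounds that depend only on $c$ and $\gamma$.*

1. *$e(\gamma)=2^{-(1+o(1))\ell(\gamma)/c}$, where $\ell(\gamma)=\log(1/\gamma)/\log\log(1/\gamma)$.*
2. *If $f$ is continuous at $\zeta_0$, then $\tilde e(\gamma)\ge(1-o(1))\,c/\ell(\gamma)$.*
3. *If $c=1$, then $e(0.025)>0.08$. If also $f$ is continuous at $\zeta_0$, then $\tilde e(0.025)>0.17$.*

Inverting part 1 gives the cost of recalibration. The statement about length follows from Lemma 3.1 below.

**Corollary 2.1.** *Fix $d>0$ and define $\gamma$ by $\log(1/\gamma)=d\log_2(1/p)\log\log(1/p)$. For all sufficiently small $p$, depending only on $c$ and $d$, the following hold.*

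* *If $d>c$, then for every $G\in\mathcal G$ the interval $[L_n(\gamma),H_n(\gamma)]$ has asymptotic coverage at least $1-p$ and length $O_{\mathbf P}(n^{-1})$.*
* *If $d<c$, its asymptotic coverage is less than $1-p$ for some $G\in\mathcal G$.*

## 3 The limiting random walk

Let $(\xi_j)_{j\in\mathbb Z}$ be independent copies of $2\epsilon/\delta$. Let $(w_j)_{j\in\mathbb Z}$ be i.i.d. Poisson variables with mean $c$, independent of the $\xi_j$. Define $W(0)=0$ and, for $k\ge1$,
$$W(k)=\sum_{j=1}^k w_j(-\xi_j-1),\qquad W(-k)=\sum_{j=1-k}^0w_j(\xi_j-1).$$
Both sides drift to $-\infty$. Write $M^+=\max_{k\ge0}W(k)$ and $M^-=\max_{k\le0}W(k)$. Let $k^*$ be the smallest maximizer of $W$, and let $\hat k$ be the maximizer when every weight is replaced by 1. Put
$$U=\mathbf P^*(k^*\le0)=\mathbf P^*(M^-\ge M^+).$$

Let $\tau$ be the number of design points not exceeding $\zeta_0$. Poisson weights appear in the bootstrap limits of Seijo and Sen (2011) and Yu (2014). We need the following coupling, proved in Section A.1.

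**Lemma 3.1.** *For each $n$, the data and the resample can be constructed jointly with $(\xi_j,w_j)_j$ so that:*

* *the design is independent of $(\xi_j,w_j)_j$, and the data are a function of the design and $(\xi_j)_j$;*
* *$\mathbf P\{\zeta_n^*=Z_{(\tau+k^*)},\ \hat\zeta_n=Z_{(\tau+\hat k)}\}\to1$.*

In particular $n(\zeta_n^*-\zeta_0)=O_{\mathbf P}(1)$. By Markov's inequality, its conditional quantiles are also $O_{\mathbf P}(1)$.

The lemma further gives $\mathbf P^*(\zeta_n^*\le\zeta_0)-U\to0$ in mean. Since $L_n(\gamma)>\zeta_0$ if and only if $\mathbf P^*(\zeta_n^*\le\zeta_0)\le\gamma$,
$$\mathbf P(U<\gamma)\le\liminf_n\mathbf P\{L_n(\gamma)>\zeta_0\}\le\limsup_n\mathbf P\{L_n(\gamma)>\zeta_0\}\le\mathbf P(U\le\gamma). \tag{2}$$

For skewed errors, $M^+$ and $M^-$ can have very different laws. The next inequality, proved in Section A.2, is the only link between them that the upper bound uses.

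**Lemma 3.2.** $\mathbf E[w_1;\,M^+>M^-]\le c/2$.

This is an inequality of ballot type, and we claim no novelty for it. It comes from averaging the slope of a Lipschitz envelope. Abramson and Evans (2014) study such envelopes, and their Theorem 1.1(c) contains the corresponding identity for Brownian motion.

## 4 Least favorable errors

Let $V$ be lognormal, with $\log V\sim N(-v^2/2,v^2)$. Then $\mathbf EV=1$, while $V\to0$ in probability as $v\to\infty$. As in Bahadur and Savage (1956), rare values carry the mean. Here it matters that these values are spread over many scales.

Put
$$F(y)=\mathbf E[V;V\le y],\qquad R=\frac{V}{2-F(V)}.$$
The density of $V$ is at most $1/(vy^2)$, so
$$\mathbf P(V>y)\le\frac1{vy},\qquad \mathbf E[V^2;V\le y]\le\frac yv. \tag{3}$$
Also $R\le V$ and $\mathbf ER=\int_0^1(2-u)^{-1}du=\log2$. Hence, for every $t\ge0$, as $v\to\infty$,
$$0\le t\log2-\sum_{i\ge1}\mathbf P(i<tR)\le\mathbf E\min(tR,1)\to0,\qquad \max_{i\ge1}\mathbf P(i<tR)\to0. \tag{4}$$

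Take $\xi=\kappa(V-1)$. After relabeling, the left side of $W$ is $\kappa$ times
$$S_k=\sum_{i=1}^kw_i(V_i-s),\qquad s=1+1/\kappa .$$
Let $K\ge0$ be the first time at which $S$ attains its maximum. Call $i\ge1$ a *$u$-index* if $w_iR_i>uci$. Let $I$ be the largest 1-index, with $I=0$ if there is none.

Informally, a 1-index marks a single step that outweighs the accumulated drift of all smaller steps. The next lemma, proved in Section A.3, says that such steps determine the maximizer.

**Lemma 4.1.** *Let the weights be Poisson with mean $c$, or let $w_i\equiv c=1$. Suppose that $v\to\infty$ and $s\to2$, with $1<s\le2$. Then $\mathbf P\{I\le K\le(1+\eta)I\}\to1$ for every $\eta>0$.*

For Poisson weights put
$$\pi_j=\mathbf P(w_1\ge j),\qquad N_{j,v}=\#\{i:j-1\le ci/R_i<j\}.$$
An index counted by $N_{j,v}$ is a 1-index with $\mathbf P^*$-probability $\pi_j$.

By (4) and the Poisson limit theorem, the finite-dimensional laws of $(N_{j,v})_j$ converge to those of i.i.d. Poisson variables $N_j$ with mean $(\log2)/c$. Moreover $\mathbf EN_{j,v}\le j(\log 2)/c$ and $\sum_j j\pi_j<\infty$. Therefore, for every integer $J\ge0$,
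$$\sum_{j>J}\pi_jN_{j,v}\rightsquigarrow\sum_{j>J}\pi_jN_j,\qquad 
\mathbf P\Big(\sum_{j>J}\pi_jN_j\ge\gamma\Big)\le\rho_J:=\frac{\log2}{c\gamma}\sum_{j>J}\pi_j . \tag{5}$$

### 4.1 The percentile limit

**Proposition 4.1.** *Let $\epsilon=\frac\delta2(1+1/v)(V-1)$. For every integer $J\ge0$,*
$$\liminf_{v\to\infty}\liminf_{n\to\infty}\mathbf P\{L_n(\gamma)>\zeta_0\}\ge\mathbf P\Big(\sum_{j\ge1}\pi_jN_j<\gamma\Big)\ge2^{-J/c}(1-\rho_J).$$

**Proof.** The first step on the right with nonzero weight is positive when its $V$ is below $1/(v+1)$. This has probability tending to one, so $\mathbf P(M^+=0)\to0$. By Lemma 4.1,
$$U\le\mathbf P^*(M^+=0)+\mathbf P^*(K>0)\le\mathbf P^*(I>0)+o_{\mathbf P}(1)\le\sum_j\pi_jN_{j,v}+o_{\mathbf P}(1).$$
The first inequality of the proposition now follows from (2) and (5). For the second, require $N_1=\dots=N_J=0$ and use independence. $\square$

### 4.2 The basic limit

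**Proposition 4.2.** *Let $f$ be continuous at $\zeta_0$ and let $\epsilon=\frac\delta2(V-1)$. For every integer $J\ge c$,*
$$\liminf_{v\to\infty}\liminf_{n\to\infty}\mathbf P\{\tilde H_n(\gamma)<\zeta_0\}\ge\frac cJ\,(1-2^{-J/c})-\rho_J .$$

**Proof.** Write $K,I$ for the variables of Lemma 4.1 with unit weights, and $K^*,I^*$ for those with Poisson weights. The right side of $W$ never rises. Hence $\hat k=-K$, and $-k^*$ equals $K^*$ plus the length of the run of zero weights that follows $K^*$.

This run is $O_{\mathbf P}(1)$ as $v\to\infty$. Indeed, $K^*$ is zero or a ladder epoch, the run following each ladder epoch is geometric, and the number of ladder epochs is tight (Section A.3).

*A favorable event.* Put $t=J/c\ge1$. Let $\mathcal E$ be the event that some $i$ satisfies $i<tR_i$, and that the largest such $i$ satisfies $i<R_i$. On $\mathcal E$ this index is $I$. With $p_i(t)=\mathbf P(i<tR)$,
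$$\mathbf P(\mathcal E)=\sum_ip_i(1)\prod_{l>i}\{1-p_l(t)\}.$$
For $i\ge1$, the number of integers in $(i,tR)$ differs from $tR\mathbf 1_{R>i}$ by at most $2ti\,\mathbf 1_{R>i/t}$. Apply this for $t$ and for 1, and use (3). It gives
$$\sum_{l>i}p_l(t)=t\sum_{l>i}p_l(1)+O(1/v)$$
uniformly in $i\ge1$. By (4), the expression for $\mathbf P(\mathcal E)$ is asymptotically a Riemann sum, and
$$\mathbf P(\mathcal E)\to\int_0^{\log2}e^{-tu}\,du=\frac{1-2^{-t}}t .$$

*The resample rarely moves beyond the estimator.* Put $\eta=1/(2c)$ and $K'=\lfloor(1+\eta)K\rfloor$. By (4), $\mathbf P(1\le I\le k)\to0$ for each fixed $k$. Lemma 4.1, applied to both sets of weights, then gives
$$\mathbf P(\mathcal E,\ I^*\le I,\ k^*<-K')\to0 .$$
On $\mathcal E$, every $i>I$ has $ci/R_i\ge J$. Thus $\mathbf P^*(I^*>I)\le\sum_{j>J}\pi_jN_{j,v}$ on $\mathcal E$. By (5),
$$\liminf_v\mathbf P\{\mathcal E,\ \mathbf P^*(k^*<-K')<\gamma\}\ge\frac{1-2^{-t}}t-\rho_J. \tag{6}$$

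*From ranks to distances.* Define $z_n$ by $\zeta_0-z_n=(1+n/m_n)(\zeta_0-\hat\zeta_n)$. Then $\tilde H_n(\gamma)<\zeta_0$ if and only if $\mathbf P^*(\zeta_n^*\le z_n)\le\gamma$.

The variables $nf(\zeta_0)(\zeta_0-Z_{(\tau-k)})$, $k\ge0$, converge jointly to the arrival times $\Gamma_{k+1}$ of a unit Poisson process. They are independent of the errors. Hence, as $n\to\infty$,
$$\mathbf P\{\mathcal E,\ Z_{(\tau-K')}\le z_n\}\to\mathbf P\{\mathcal E,\ \Gamma_{K'+1}\ge(1+1/c)\Gamma_{K+1}\}.$$
The right side tends to zero as $v\to\infty$, because $K\to\infty$ in probability on $\mathcal E$ and $\eta<1/c$.

When $Z_{(\tau-K')}>z_n$, Lemma 3.1 bounds $\mathbf P^*(\zeta_n^*\le z_n)$ by $\mathbf P^*(k^*<-K')+o_{\mathbf P}(1)$. The result follows from (6). $\square$

**Proof of the lower bounds in Theorem 2.1.** Fix $\eta>0$ and take $J=\lceil(1+\eta)\ell(\gamma)\rceil$. Since $\sum_{j>J}\pi_j=\exp\{-J\log J+O(J)\}$, we have $\rho_J=\gamma^{\eta+o(1)}$. The two propositions give the lower bound in part 1, and part 2.

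For part 3, take $c=1$ and $\gamma=0.025$. Then $\pi_4<0.01899$, $\pi_5<0.00366$ and $\sum_{j>5}\pi_j<0.00069$. Proposition 4.2 with $J=5$ gives $\tilde e(0.025)\ge31/160-0.0192>0.17$.

In Proposition 4.1, require $N_1=N_2=N_3=0$. Require also that either $N_4=0$, or $N_4=1$ and $N_5\le1$. Markov's inequality for the remaining terms gives
$$e(0.025)\ge\frac18\left\{\frac12\Big(1-\frac{0.00435\log2}{0.025}\Big)+\frac{\log2\,(1+\log2)}4\Big(1-\frac{0.00069\log2}{0.00235}\Big)\right\}>0.08 .\qquad\square$$

## 5 A matching upper bound

To bound $U$ from below, we look for weights that hold one side of $W$ down and lift the other. In the next two lemmas, $X_1,X_2,\dots$ are i.i.d. with finite negative mean and independent of the Poisson weights. We write
$$S_k=\sum_{i\le k}w_iX_i,\qquad M=\max_{k\ge0}S_k,$$
and $\mathbf P^*$ is conditional on the $X_i$. The proofs are in Sections A.4 and A.6.

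**Lemma 5.1.** *Suppose that $h\ge0$ and $\mathbf P(M\le h)\ge q>0$. For each integer $r\ge1$, with probability at least $1-(1-q/2)^r$,*
$$\mathbf P^*(M\le rh)\ge(qe^{-c}/2)^r .$$

**Lemma 5.2.** *Let $0<\eta<1/20$ and $\Lambda\ge1$. There are constants $C$ and $B_0$, depending only on $(c,\eta,\Lambda)$, with the following property. Suppose that $h>0$, $\mathbf P(M<h)\le\frac12+\eta$ and $B\ge B_0$. Then, with probability at least $1-2e^{-(\log2-7\eta)B}$,*
$$\mathbf P^*(M\ge\Lambda Bh)\ge\exp\{-(1+3\eta)cB\log B-CB\}.$$

The leading constants in Lemma 5.2 do not involve $\Lambda$. This is why the crude constants of Lemma 5.1 do no harm.

**Proof of the upper bound in Theorem 2.1.** Fix $0<\eta<1/20$. Let $h\ge0$ be an $\eta$-quantile of $M^+$ under the measure $d\tilde{\mathbf P}=(w_1/c)\,d\mathbf P$. Thus $\tilde{\mathbf P}(M^+\le h)\ge\eta$ and $\tilde{\mathbf P}(M^+\ge h)\ge1-\eta$. By the Cauchy–Schwarz inequality,
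$$\mathbf P(M^+\le h)\ge q:=\eta^2c/(1+c).$$
The variable $M^-$ is independent of $(w_1,M^+)$. So Lemma 3.2 gives $(1-\eta)\mathbf P(M^-<h)\le\frac12$, and hence
$$\mathbf P(M^-<h)\le\tfrac12+\eta .$$

Put $\Lambda=3/q$. Apply Lemma 5.1 to $M^+$ with $r=\lceil2B/q\rceil\le\Lambda B$. Its exceptional probability is at most $e^{-B}$. Apply Lemma 5.2 to $M^-$, noting that its conclusion is trivial if $h=0$.

The two sides are independent under $\mathbf P^*$. For large $B$ it follows that
$$U\ge\mathbf P^*(M^+\le\Lambda Bh)\,\mathbf P^*(M^-\ge\Lambda Bh)\ge\exp\{-(1+3\eta)cB\log B-C'B\},$$
except on an event of probability at most $3e^{-(\log2-7\eta)B}$. All constants depend only on $c$ and $\eta$.

Take $B=(1-4\eta)\ell(\gamma)/c$. Since $\ell(\gamma)\log\ell(\gamma)\sim\log(1/\gamma)$, the lower bound on $U$ exceeds $\gamma$ for small $\gamma$. By (2),
$$e(\gamma)\le3\exp\{-(\log2-7\eta)(1-4\eta)\ell(\gamma)/c\}.$$
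As $\eta$ is arbitrary, the proof is complete. $\square$

## 6 Interpretation and scope

To first order, $B=\ell(\gamma)/c$ is the largest factor by which resampling magnifies a given observation with probability $\gamma$. The worst-case percentile error is $2^{-(1+o(1))B}$. The same quantity $2^{-B}$ bounds the one-sided error of the range of $B$ independent median-unbiased estimates, as in the HulC of Kuchibhotla, Balakrishnan and Wasserman (2024).

The basic interval fails for a different reason. When an outlier has pulled $\hat\zeta_n$ away from $\zeta_0$, coverage requires resamples that move still farther in the same direction. In the lognormal example, the estimator already sits at the farthest outlier within reach with probability about $1/B$.

Three limitations should be noted. For the basic interval we have proved only a lower bound. The upper bound is asymptotic in $\gamma$ and does not give a practical numerical level for 95% coverage. Finally, the limit in $n$ precedes the supremum over $G$, so no finite-sample uniformity over $\mathcal G$ is asserted.

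## A Appendix

### A.1 Proof of Lemma 3.1

Give the observation of rank $\tau+j$ the error $\delta\xi_j/2$. The data then have the correct law. Let $w_{n,j}$ be the multiplicity of this observation in the resample.

Any fixed number of these multinomial counts converge in total variation to independent Poisson variables. Conditionally on the design, and independently of the errors, we can therefore couple them with $(w_j)$ so that, for each fixed $J$,
$$\mathbf P(w_{n,j}=w_j\text{ for all }|j|\le J)\to1 .$$

We use the fact that $(\hat\alpha_n,\hat\beta_n)$ and $(\alpha_n^*,\beta_n^*)$ converge in probability to $(\alpha_0,\beta_0)$. This is Lemma 4.1 and Proposition 3.1 of Seijo and Sen (2011). The hypotheses of the latter are verified for the empirical distribution in the proof of their Proposition 4.1. Thus
$$r_n=(\alpha_n^*+\beta_n^*-\alpha_0-\beta_0)/\delta\to0$$
in probability, and $\delta(\beta_n^*-\alpha_n^*)>0$ with probability tending to one.

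On the latter event, hold the two levels at $(\alpha_n^*,\beta_n^*)$. For $\zeta\in[Z_{(\tau+k)},Z_{(\tau+k+1)})$, minus the sum of squares is a constant plus a positive multiple of $W_n(k)$, where, for $k\ge0$,
$$W_n(k)=\sum_{j=1}^kw_{n,j}(r_n-\xi_j-1),\qquad W_n(-k)=\sum_{j=1-k}^0w_{n,j}(\xi_j-1-r_n).$$
The estimator $\zeta_n^*$ is the smallest maximizer of this criterion in $[a,b]$.

Given the design, the variables $w_{n,j}(-\xi_j-\frac12)$, $j\ge1$, are exchangeable. They have mean $-m_n/(2n)$, bounded variances and nonpositive covariances. Their running averages form a reverse martingale. By Doob's inequality, the probability that some average of length at least $J$ is nonnegative is at most $C/J$. The left side is treated in the same way. So, with probability at least $1-C/J-o(1)$, both $W_n(k)$ and $W(k)$ are negative for all $|k|\ge J$.

The errors are continuous. Hence, almost surely, $W(k)=W(l)$ only if all the weights between $k$ and $l$ vanish. When the weights agree, $W_n$ has these same ties. Since $r_n\to0$, the functions $W_n$ and $W$ order the points of $\{-J,\dots,J\}$ identically with probability tending to one. The corresponding design points lie in $(a,b)$ with probability tending to one.

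Letting $J\to\infty$ proves the claim for $\zeta_n^*$. The same argument with unit weights proves it for $\hat\zeta_n$. $\square$

### A.2 Proof of Lemma 3.2

Let $M_j^\pm$ be the maxima computed from the shifted sequence $(w_{i+j},\xi_{i+j})_i$, and let $D_j=\max(M_j^+,M_j^-)$. Separating the step with index 1 gives
$$D_0=\max(M_0^-,\,M_1^+-w_1\xi_1-w_1),\qquad D_1=\max(M_1^+,\,M_0^-+w_1\xi_1-w_1).$$
With $\Delta=M_1^+-w_1\xi_1-M_0^-$, this yields
$$D_1-D_0-w_1\xi_1=\max\{-w_1,\min(\Delta,w_1)\}. \tag{7}$$
In particular $D_1-D_0$ is integrable. Its mean is zero: $D_1\wedge t-D_0\wedge t$ has mean zero by stationarity, and dominated convergence applies as $t\to\infty$.

On $\{M^+>M^-\}$ we have $\Delta>w_1$, so the right side of (7) equals $w_1$. Elsewhere it is at least $-w_1$. Taking expectations gives $0\ge2\mathbf E[w_1;M^+>M^-]-c$. $\square$

### A.3 Proof of Lemma 4.1

A *ladder epoch* is an index $i\ge1$ with $S_i>\max_{0\le j<i}S_j$. Thus $K$ is the last ladder epoch, or zero if there is none. Let $0<\eta\le\frac12$.

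*Step 1: counting indices.* The events that $i$ is a $u$-index are independent. By (4), their probabilities tend to zero uniformly, and their sum tends to $(\log2)/u$. Hence $\mathbf P(I>0)\to\frac12$, and
$$\limsup_v\mathbf P\{\text{some $(1-\eta)$-index is not a $(1+\eta)$-index}\}\le2\eta. \tag{8}$$

*Step 2: every 1-index is a ladder epoch, with probability tending to one.* Condition on values $w_i=w\ge1$ and $V_i=y$ that make $i$ a $(1+\eta)$-index. Then $ci\{2-F(y)\}<wy/(1+\eta)$, and in particular $i<wy/c$. Consider the martingale
$$Q_j=\sum_{l\le j}\big[w_l(V_l\mathbf 1_{V_l\le y}-s)+c\{s-F(y)\}\big],\qquad j<i .$$
By (3), a union bound and Kolmogorov's inequality, the event
$$\max_{l<i}V_l\le y,\qquad \max_{j<i}|Q_j|\le\eta wy/8$$
fails with probability at most $Cw(1/v+1/y)$, where $C=C(c,\eta)$.

On this event $S_j\le\eta wy/8$ for all $j<i$. If $y>8/\eta$, then also
$$S_i\ge wy-2w-\frac{wy}{1+\eta}-\frac{\eta wy}8>\frac{\eta wy}8 .$$
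Sum over $i<wy/c$ and integrate over $(w,y)$. The expected number of $(1+\eta)$-indices that are not ladder epochs is at most
$$C\,\mathbf E\big[w_1^2V\min(1,\,1/v+1/V)\big]\le C\{1/v+\mathbf E\min(V,1)\}\to0 .$$
The claim follows from (8) on letting $\eta\to0$. In particular $\mathbf P(K\ge I)\to1$.

*Step 3: the first ladder epoch.* The maximal ergodic theorem gives $\mathbf E[w_1(V_1-s);K>0]\ge0$. Hence
$$\mathbf E[w_1;K>0]\le c/s\to c/2 .$$
Steps 1 and 2 give $\mathbf E[w_1;I>0,K>0]\to c/2$. Therefore $\mathbf E[w_1;K>0,I=0]\to0$. Since the weights are integers, $\mathbf P(K>0\mid w_1>0)\to\frac12$.

A zero first weight only delays the walk, so this conditional probability equals $\mathbf P(K>0)$. We conclude that $\mathbf P(K>0)\to\frac12$ and $\mathbf P(K>0,I=0)\to0$.

Let $T$ be the first ladder epoch, with $T=\infty$ if there is none. Given the past at a finite $T$, the probability that no later 1-index occurs is at least $\mathbf P(I=0)$. Hence
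$$\mathbf P\{T<\infty,\text{ no 1-index in }[1,T]\}\le\frac{\mathbf P(K>0,I=0)}{\mathbf P(I=0)}\to0 .$$
By Step 2, it follows that, with probability tending to one, $T$ is infinite or is itself a 1-index. By (3), $i$ is a 1-index with probability at most $1/(vi)$. Thus, for every fixed $A>1$,
$$\sup_{k>0}\mathbf P(k\le T\le Ak)\to0. \tag{9}$$

*Step 4: the last ladder epoch.* The gaps between ladder epochs are independent copies of $T$, up to the first infinite one. The number of finite gaps is geometric with parameter tending to $\frac12$, and so is tight. By (9), the ratio of any two finite gaps lies outside $[1/A,A]$ with probability tending to one.

Outside an event of probability $o(1)$, the following therefore holds on $\{K>0\}$. The longest finite gap $T'$ satisfies $T'\ge(1-\eta)K$. By Step 3, applied to the restarted walk, it ends at an index $i\in[T',K]$ with
$$w_iR_i>cT'\ge(1-\eta)ci .$$
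By (8), this index is a 1-index except with probability $2\eta+o(1)$. Hence $\limsup_v\mathbf P\{I<(1-\eta)K\}\le2\eta$.

The event $\{I<(1-\eta)K\}$ grows as $\eta$ decreases, so this limit is zero for every $\eta$. Together with Step 2, this proves the lemma. $\square$

### A.4 Proof of Lemma 5.1

Let $P_k=\mathbf P^*(\max_{j\le k}S_j\le h)$, a function of $X_1,\dots,X_k$. The sequence decreases from $P_0=1$ to a limit with mean at least $q$. Therefore the stopping time $T=\inf\{k:P_k<q/2\}$ is infinite with probability at least $q/2$. Setting $w_k=0$ shows that $P_k\ge e^{-c}P_{k-1}$, so $P_T\ge qe^{-c}/2$ when $T$ is finite.

Restart the construction after $T$. This cuts the sequence $(X_i)$ into independent blocks. With probability at least $1-(1-q/2)^r$, one of the first $r$ blocks is infinite.

Within each block, all partial sums stay at or below $h$ with $\mathbf P^*$-probability at least $qe^{-c}/2$. These events are independent under $\mathbf P^*$. When there are at most $r$ blocks, they together imply $M\le rh$. $\square$

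### A.5 Some elementary inequalities

For $u>0$ put $g_u(y)=(e^{uy}-1)/u$. This is nondecreasing in $u$ and satisfies $g_u(y)\ge y$. It is bounded on $(-\infty,1]$.

**Lemma A.1.** *Let $0<\eta<1$, $\lambda\ge1$, $\mu=\lambda(1+ce^\lambda)$ and $A=(2\mu e^\mu+4/\eta)/\eta$.*

*(a) For all $y$, $g_u(y)^2=u^{-1}(1+e^{uy/2})^2\{g_u(y)-g_{u/2}(y)\}$.*

*(b) For $y\le1$, $\mathbf Ee^{\lambda w_1y}\le1+c\lambda g_\mu(y)$.*

*(c) For $y\le1$, $\eta(e^{-g_A(y)/\eta}-1)\le\eta g_A(y)-(1+\eta)g_\mu(y)$.*

*(d) For $u\ge1$ and real $y_1,\dots,y_k$,*
$$\mathbf P\Big\{\sum_jw_jy_j\ge c\sum_jg_u(y_j)-1\Big\}\ge\frac14\exp\Big\{-cu^2\sum_jg_u(y_j)^2\Big\}.$$

**Proof.** (a) This follows from $g_u(y)-g_{u/2}(y)=(e^{uy/2}-1)^2/u$.

(b) The left side is $\exp\{c\lambda g_\lambda(y)\}$, and the two sides agree at zero. After division by $c\lambda$, their derivatives are $\exp\{c\lambda g_\lambda(y)+\lambda y\}$ and $e^{\mu y}$. On $[0,1]$ the first is the smaller, since $g_\lambda(y)\le e^\lambda y$. On $(-\infty,0]$ it is the larger, since $g_\lambda(y)\ge y$.

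(c) For $y\le0$ we have $0\le-g_A/\eta\le1$. Using $e^z-1\le z+z^2$ on $[0,1]$, part (a), and $A\eta\ge4$, the left side is at most
$$-g_A+g_A^2/\eta\le-g_A+\frac4{A\eta}(g_A-g_{A/2})\le-g_{A/2}\le-g_\mu .$$
This suffices because $g_A\ge g_\mu$.

For $0<y\le1$, the left side is at most $-y+y^2/(2\eta)$. The right side is at least $-y+(\eta A-2\mu e^\mu)y^2/2=-y+2y^2/\eta$.

(d) Let $Q=\exp(u\sum_j w_jy_j)$. Then
$$\log\mathbf EQ=cu\sum_j g_u(y_j),\qquad \frac{\mathbf EQ^2}{(\mathbf EQ)^2}=\exp\Big\{cu^2\sum_j g_u(y_j)^2\Big\}.$$
Apply the Paley–Zygmund inequality $\mathbf P(Q\ge\mathbf EQ/2)\ge(\mathbf EQ)^2/(4\mathbf EQ^2)$. $\square$

We also use the following consequence of the exponential Markov inequality. If independent variables $Q_j\in[0,C]$ satisfy $\sum_j\mathbf EQ_j\le CB$, then
$$\mathbf P\Big(\sum_jQ_j>eCB\Big)\le e^{-B}. \tag{10}$$

### A.6 Proof of Lemma 5.2

Rescale the $X_i$ so that $h=\eta c/\Lambda$. The target is then $M\ge\eta cB$. Put
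$$\theta=h^{-1}\log(1/\eta),\qquad\lambda=\max\{1,\ \theta/\eta,\ 2/(c\eta)\},$$
and take $\mu$ and $A$ from Lemma A.1. All constants below depend only on $(c,\eta,\Lambda)$. For $x\ge1$ define
$$X_i^{(x)}=x^{-1}X_i\mathbf 1_{X_i\le x},\qquad S_k^{(x)}=\sum_{i\le k}w_iX_i^{(x)} .$$
Then $X_i^{(x)}\le1$ and $S_k\ge xS_k^{(x)}$. There are two cases. In the first, many steps lift the walk together. In the second, a single step does.

**Case I: $\mathbf Eg_A(X_1^{(x)})\ge0$ for some $x\ge1$.**

Let $Q_j=g_{2A}(X_j^{(x)})$ and $\bar q=\mathbf EQ_1$. We have $|Q_1|\le C$, and Lemma A.1(a) gives $\mathbf EQ_1^2\le C\bar q$. Since $\mathbf P(X_1<0)>0$, it follows that $\bar q>0$.

Take $k=\lceil C_1B/\bar q\rceil$ with a large constant $C_1\ge4$. By Bernstein's inequality and (10), with probability at least $1-2e^{-B}$,
$$\sum_{j\le k}Q_j\ge C_1B/2,\qquad\sum_{j\le k}Q_j^2\le C_2B .$$
On this event, Lemma A.1(d) gives $\mathbf P^*(S_k\ge\eta cB)\ge e^{-CB}$ for large $B$. This is stronger than required.

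**Case II: $\mathbf Eg_A(X_1^{(x)})<0$ for every $x\ge1$.**

Define
$$T(x)=\frac{-1}{\mathbf Eg_\mu(X_1^{(x)})}\in[\mu,\infty),\qquad \mathcal J=\mathbf E[T(X_1);X_1>1].$$
Informally, $T(x)/c$ is the time the walk needs to descend by $x$. The quantity $\mathcal J$ is modeled on the integral test of Erickson (1973).

*Step 1: $\mathcal J\ge\log2-6\eta$.* Let $\phi(y)=1-e^{-\theta y^+}$. Spitzer's (1956) identity states that, for a random walk with finite maximum,
$$-\log\mathbf Ee^{-\theta M}=\sum_{k\ge1}k^{-1}\mathbf E\phi(S_k).$$
By hypothesis and the choice of $\theta$, $\mathbf Ee^{-\theta M}\le\frac12+2\eta$. So the left side is at least $\log2-4\eta$.

If $\max_{i\le k}X_i\le1$, then $S_k=S_k^{(1)}$. Otherwise $S_k=X_iS_k^{(X_i)}$ for an index $i\le k$ at which $X_i$ is largest. Let $\nu$ be the law of $X_1$, and let $w$ be an independent Poisson weight. A union bound over $i$ gives
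$$\mathbf E\phi(S_k)\le\mathbf E\phi(S_k^{(1)})+k\int_{(1,\infty)}\mathbf P\{w+S_{k-1}^{(x)}>0\}\,\nu(dx). \tag{11}$$
By Lemma A.1(b),
$$\mathbf E\exp(\lambda S_k^{(x)})\le\exp\{-kc\lambda/T(x)\}. \tag{12}$$

In particular $\exp(\lambda S_k^{(1)})$ is a supermartingale, so the maximum of $S^{(1)}$ has mean at most $1/\lambda$. Spitzer's identity for $S^{(1)}$ and Jensen's inequality give
$$\sum_{k\ge1}k^{-1}\mathbf E\phi(S_k^{(1)})\le\theta/\lambda\le\eta .$$
Also, by (12) and $T(x)\ge\mu\ge c\lambda$,
$$\sum_{k\ge0}\mathbf P\{w+S_k^{(x)}>0\}\le1+\mathbf E\int_0^\infty\min\{1,e^{\lambda w-tc\lambda/T(x)}\}\,dt=1+T(x)+\frac{T(x)}{c\lambda}\le(1+\eta)T(x).$$
Divide (11) by $k$ and sum. This gives $\log2-4\eta\le\eta+(1+\eta)\mathcal J$, which proves the claim.

*Step 2: slowing the descent.* Fix $x\ge1$ and an integer $0\le k\le BT(x)$. We show that, with probability at least $1-2e^{-B}$,
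$$\mathbf P^*\big[S_k\ge-x\{(1+2\eta)cB+1\}\big]\ge e^{-CB}. \tag{13}$$
Let $Q_j=g_A(X_j^{(x)})$. Since $\mathbf EQ_1<0$, Lemma A.1(c) gives
$$\mathbf Ee^{-Q_1/\eta}\le1+\frac{1+\eta}{\eta T(x)} .$$
By Markov's inequality, $\mathbf P\{\sum_{j\le k}Q_j<-(1+2\eta)B\}\le e^{-B}$.

Lemma A.1(a) and $A/2\ge\mu$ give $\mathbf EQ_1^2\le C/T(x)$. By (10), $\sum_{j\le k}Q_j^2\le CB$ except with probability $e^{-B}$. Now (13) follows from Lemma A.1(d).

*Step 3: magnifying one step.* Call $i$ a *candidate* if $X_i>1$ and $i\le BT(X_i)$. These events are independent. Since $T\ge1$, their probabilities sum to
$$\mathbf E\big[\lfloor BT(X_1)\rfloor;X_1>1\big]\ge(B-1)\mathcal J .$$
By Step 1, for large $B$ there is a deterministic $i_0$ such that the sum over $i\le i_0$ lies between $(\log2-7\eta)B$ and $B+1$. The probability that no $i\le i_0$ is a candidate is at most $e^{-(\log2-7\eta)B}$.

Whether $i$ is a candidate depends only on $X_i$. Conditionally on $X_i$, Step 2 applies with $x=X_i$ and $k=i-1$. Hence the expected number of candidates $i\le i_0$ for which (13) fails is at most $2(B+1)e^{-B}$.

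For large $B$, a candidate $i$ satisfying (13) therefore exists with probability at least $1-2e^{-(\log2-7\eta)B}$. Given the $X_j$, fix such an $i$. Require the event in (13) and, independently,
$$w_i=\lceil(1+3\eta)cB+1\rceil .$$
Then $S_i\ge X_i\,\eta cB\ge\eta cB$. By Stirling's formula, the requirement on $w_i$ has probability at least $\exp\{-(1+3\eta)cB\log B-CB\}$. This proves the lemma. $\square$
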